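# Optimal weighting for linear inverse problems without a common eigenbasis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the equation $\hat r=K\varphi+U$, where the injective operator $K$ and the variance $\Sigma/n$ of the noise are known. Florens and Sokullu (2024) minimized the mean integrated square error (MISE) of the Tikhonov estimator over weightings that are diagonal in a given basis. We minimize it over all weighting operators, with no commutation or link condition. For the $L^2$ penalty we obtain the exact minimum at a given $\varphi$, under a prior, and in the worst case over a compact class. A spectral formula gives this minimum within a factor two and yields a source condition that is necessary and sufficient for each rate $n^{-\beta}$, $0<\beta<1$. Under a prior, weighting matches the best linear estimator if and only if the prior second moment commutes with the generalized least squares variance. We then treat problems on an interval with an integer degree of ill-posedness. For the standard Sobolev penalty of each integer order $b\ge0$, we find the exact rate of the best weighting over Sobolev balls of order $s\ge b$, $s>0$. It can be polynomially faster than that of the diagonal oracle, and polynomially slower than that of the best linear estimator.

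**MSC2020 subject classifications:** Primary 62G05, 45Q05; secondary 62C20, 62P20.

**Keywords and phrases:** Inverse problems, Tikhonov regularization, optimal weighting, source condition, nonparametric IV regression.

## 1. Introduction

We study the estimation of an element $\varphi$ of a Hilbert space $\mathcal E$ from the observation

$$\hat r=K\varphi+U,\qquad \mathbb E(U)=0,\qquad \mathbb V(U)=\Sigma/n, \tag{1}$$

where $K:\mathcal E\to\mathcal F$ and $\Sigma:\mathcal F\to\mathcal F$ are given. Deconvolution, numerical differentiation and nonparametric instrumental variable (NPIV) regression lead to equations of this type (Carrasco, Florens, and Renault, 2007; Cavalier, 2008). The Tikhonov estimator with weighting operator $A$ and penalty operator $L$ solves

$$\min_u\ \|A(\hat r-Ku)\|^2+\alpha\|Lu\|^2. \tag{2}$$

In finite dimension and without a penalty, the best weighting is $A=\Sigma^{-1/2}$. This is generalized least squares (GLS), or the efficient GMM of Hansen (1982). Florens and Sokullu (2024) asked what replaces this rule when a penalty is needed. They showed that the eigenvalues of $A^*A$ should be signal-to-noise ratios, and that weighting and penalization are interchangeable. As they point out, both findings rest on an assumption that fixes the eigenvectors of the operators, so that only eigenvalues are optimized.

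We remove this restriction. For the $L^2$ penalty, and assuming only that $K$ is injective, we obtain three results.

1. The optimal weighting is determined by a Lyapunov equation. Under a prior, it matches the best linear estimator if and only if a commutation condition holds (Theorem 1).
2. Its MISE is given, within a factor two, by an explicit spectral sum. This gives a necessary and sufficient source condition (Theorem 2 and Corollary 1).
3. A two-step estimator, whose weighting is computed from an independent sample, attains the optimal MISE up to the error of the first step (Theorem 3).

Our fourth result concerns problems on an interval with an integer degree of ill-posedness $a$. Let $\varphi$ range over a Sobolev ball of order $s$, and fix the standard Sobolev penalty of integer order $b\le s$. Theorem 4 shows that the best weighting has worst-case MISE of exact order

$$n^{-\frac{2s}{2s+2a+1}}+n^{-\kappa_b},\qquad \kappa_0=\frac{2m+1}{2a},\qquad \kappa_b=\frac{2b+1}{2a+2b+1}\quad(b\ge1). \tag{3}$$

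Here $m$ is the lowest order of a boundary condition attached to $(K,\Sigma)$, and $m=\infty$ if there is none. The first term is the rate of the best linear estimator. The second term persists even if the weighting may depend on $\varphi$.

The differences are visible in the simplest example. Take $K\varphi(x)=\int_0^x\varphi$, white noise, the $L^2$ penalty and $s>3/2$.

| Estimator | Criterion | Order of the MISE |
|---|---|---|
| Best diagonal weighting, $\varphi$ known | at $\varphi=1$ | $n^{-1/4}$ |
| Best weighting, $\varphi$ known | at $\varphi=1$ | $n^{-1/2}$ |
| Best weighting | worst case over the ball | $n^{-1/2}$ |
| Best linear estimator | worst case over the ball | $n^{-2s/(2s+3)}$ |

A weighting that does not use $\varphi$ thus beats the infeasible diagonal oracle by a power of $n$, and still falls short of the best linear estimator.

This paper is related to work on optimal regularization. Chung, Chung, and O'Leary (2011) optimize spectral filters. Alberti et al. (2021) show that GLS weighting, combined with the inverse prior variance as penalty, gives the best affine estimator. Banert, Brauer, Lorenz, and Tondji (2025) study the restriction opposite to ours: in finite dimension they optimize the penalty without learning the weighting, and find a gap. The role of symmetry in the admissibility of linear estimators is classical (Rao, 1976). For unweighted estimators, converse results are due to Neubauer (1997), and boundary effects were studied by Rice and Rosenblatt (1983) and Neubauer (1988). To our knowledge, neither the converse results nor the exact rates were known for arbitrary weightings.

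Our problem also turns out to have the algebraic form of a discrimination problem between two quantum states, with the signal and noise variances in the role of the states. The Lyapunov equation appears in that setting in Personick (1971). Our spectral sum is built from the distributions of Nussbaum and Szkoła (2009), and our source condition involves the Chernoff trace of Audenaert et al. (2007). A two-sided comparison of the quantum testing error with such a sum appears in Cheng and Liu (2026), which we cite from memory. We claim no priority for these matrix results. We prove the versions needed here, in which one operator is unbounded.

*Section 2* describes the set-up. *Section 3* solves the optimization problem and treats the feasible estimator. *Section 4* gives the exact rates and the applications, and *Section 5* concludes. The proofs are in Appendix A.

## 2. The set-up

The Hilbert spaces are real and separable, and $x\otimes y$ is the operator $z\mapsto\langle y,z\rangle x$. The following assumption is in force throughout.

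**Assumption 1.** *$K$ is bounded and injective. $\Sigma$ is bounded, self-adjoint and nonnegative. The variables $\langle U,g\rangle$ are linear in $g\in\mathcal F$, with mean zero and variance $\langle\Sigma g,g\rangle/n$.*

Both trace-class noise and white noise are allowed.

We first define the GLS variance. Put $G=KK^*+\Sigma$. Since $KK^*\le G$, there is a unique contraction $T$ with $K=G^{1/2}T$ and range in the closure of the range of $G^{1/2}$ (Douglas, 1966). It is injective, so

$$V=(T^*T)^{-1}-I$$

is self-adjoint and nonnegative, and in general unbounded. When $\Sigma$ is invertible, $V=(K^*\Sigma^{-1}K)^{-1}$. Let $\mathcal D$ be the domain of $V^{1/2}$. Put $v(h)=\|V^{1/2}h\|^2$ on $\mathcal D$ and $v(h)=\infty$ elsewhere. We show in Appendix A.1 that

$$v(h)=\inf\Big\{\liminf_k\,\langle\Sigma g_k,g_k\rangle:\ K^*g_k\to h\Big\}. \tag{4}$$

Thus $v(h)/n$ is the least variance with which $\langle h,\varphi\rangle$ can be estimated linearly with vanishing bias.

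For bounded $Z\ge0$, let $\tau(Z)=\sup_t\operatorname{tr}(V_t^{1/2}ZV_t^{1/2})$, where $V_t=\min(V,t)$. This is the trace of $VZ$. It is monotone in $Z$, and for every orthonormal basis $(u_j)$,

$$\tau(XX^*)=\sum_jv(Xu_j). \tag{5}$$

If $\varphi$ is drawn independently of $U$, with trace-class second moment $\Gamma=\mathbb E(\varphi\otimes\varphi)$, a linear estimator $C\hat r$ has

$$\mathrm{MISE}(C,\Gamma)=\operatorname{tr}[(I-CK)\Gamma(I-CK)^*]+\tfrac1n\operatorname{tr}(C\Sigma C^*).$$

We consider the maximum of this quantity over a convex set $\mathcal G$ of second moments that is compact in trace norm. A prior corresponds to $\mathcal G=\{\Gamma\}$, and a fixed function to $\mathcal G=\{\varphi\otimes\varphi\}$. The worst case over a compact class $\Theta$ corresponds to the closed convex hull of $\{\varphi\otimes\varphi:\varphi\in\Theta\}$.

Until Section 4 we take $L=I$. Absorbing $\alpha$ into $A$, the solution of (2) is $C_A\hat r$, with $C_A=(I+K^*A^*AK)^{-1}K^*A^*A$. Define

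$$R_n(\mathcal G)=\inf_A\max_{\Gamma\in\mathcal G}\mathrm{MISE}(C_A,\Gamma),\qquad R_n^{\rm lin}(\mathcal G)=\inf_C\max_{\Gamma\in\mathcal G}\mathrm{MISE}(C,\Gamma).$$

We write $R_n(\Gamma)$, $R_n(\varphi)$ and $R_n(\Theta)$ in the three cases above. The infima are over bounded operators. Unbounded diagonal weightings are covered as limits of their truncations.

**Proposition 1.** *Let $F(B,\Gamma)=\operatorname{tr}[(I-B)\Gamma(I-B)^*]+\tau(B^*B)/n$. Then $\mathrm{MISE}(C,\Gamma)\ge F(CK,\Gamma)$, and*

$$R_n^{\rm lin}(\mathcal G)=\inf_{B\text{ bounded}}\ \max_{\mathcal G}F(B,\Gamma),\qquad R_n(\mathcal G)=\inf_{S=S^*,\ 0\le S\le I}\ \max_{\mathcal G}F(S,\Gamma).$$

*Operators of finite rank suffice in all these infima.*

Weighting therefore amounts to a self-adjoint shrinkage of the GLS estimator, and the problem is convex in $S$.

## 3. MISE optimization

**Theorem 1.** *Let $N=\Gamma+V/n$ and*

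$$S_\Gamma=2\int_0^\infty e^{-tN}\,\Gamma\,e^{-tN}\,dt.$$

1. *The integral converges strongly, $0\le S_\Gamma\le I$, and $R_n(\Gamma)=F(S_\Gamma,\Gamma)=\operatorname{tr}[\Gamma(I-S_\Gamma)]$.*
2. *With the infimum taken over all orthonormal bases,*
$$R_n(\Gamma)=\inf_{(u_j)}\sum_j\Big(\frac1{\langle\Gamma u_j,u_j\rangle}+\frac n{v(u_j)}\Big)^{-1}.$$
3. *$R_n(\mathcal G)=\max_{\Gamma\in\mathcal G}R_n(\Gamma)$.*
4. *For each $n$, $R_n(\Gamma)=R_n^{\rm lin}(\Gamma)$ if and only if $\Gamma$ commutes with $V$, that is, $\Gamma V\subset V\Gamma$.*

In finite dimension with $\Sigma$ invertible, $S_\Gamma$ solves $NS+SN=2\Gamma$, and an optimal weighting is

$$A^*A=\Sigma^{-1}KV\,S_\Gamma(I-S_\Gamma)^{-1}\,VK^*\Sigma^{-1}.$$

In general, the proof of Proposition 1 constructs weightings that approach the optimum.

Suppose that $K$ has singular system $(\lambda_j,\phi_j,\psi_j)$ and that $\Sigma\psi_j=\sigma_j^2\psi_j$. Then $V\phi_j=v_j\phi_j$, with $v_j=\sigma_j^2/\lambda_j^2$. For $\Gamma=\sum_j\langle\varphi,\phi_j\rangle^2\phi_j\otimes\phi_j$, Theorem 1 returns the oracle of Florens and Sokullu (2024), whose MISE is

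$$R_n^{\rm diag}(\varphi)=\sum_j\frac{\langle\varphi,\phi_j\rangle^2v_j}{n\langle\varphi,\phi_j\rangle^2+v_j}. \tag{6}$$

Part 2 says that their signal-to-noise rule survives, provided that the basis is optimized too. The best linear estimator combines GLS weighting with the penalty $\Gamma^{-1}$. Part 4 therefore says that weighting can replace the choice of penalty only in the commuting case.

Rates are hard to read from Theorem 1, because $N$ mixes the two operators. The next result separates them. Write $\Gamma=\sum_i\gamma_ie_i\otimes e_i$, with $\gamma_i>0$ and $(e_i)$ orthonormal, and put

$$H_n(\Gamma)=\sum_i\gamma_i\big\langle e_i,\ V(V+n\gamma_i)^{-1}e_i\big\rangle.$$

**Theorem 2.**

1. *$R_n(\mathcal G)$ lies between one and two times*
$$\inf_{X\text{ bounded}}\ \max_{\Gamma\in\mathcal G}\Big\{\operatorname{tr}[(I-X)\Gamma(I-X)^*]+\tfrac1n\tau(XX^*)\Big\}. \tag{7}$$
2. *$H_n(\Gamma)\le R_n(\Gamma)\le2H_n(\Gamma)$ for all $n$ and $\Gamma$.*
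3. *If $\Gamma$ is fixed and has finite rank, then $R_n(\Gamma)=(1+o(1))H_n(\Gamma)$. In particular, for $\varphi\ne0$,*
$$R_n(\varphi)=(1+o(1))\min_h\Big\{\|\varphi-h\|^2+\frac{v(h)}{n\|\varphi\|^2}\Big\}. \tag{8}$$

Formula (7) differs from the formula for $R_n^{\rm lin}$ only in that $XX^*$ replaces $X^*X$. A linear estimator needs the functionals it *measures* to be well estimable. A weighted estimator needs the functions it *returns* to have this property. This is why a source condition cannot be avoided.

**Corollary 1.** *Let $0<\beta<1$.*

1. *$R_n(\mathcal G)=O(n^{-\beta})$ if and only if*
$$\sup_{\Gamma\in\mathcal G}\ \sup_{t>0}\ t^\beta\sum_i\gamma_i\|\mathbf 1\{V>t\gamma_i\}e_i\|^2<\infty.$$
2. *$\sum_nn^{\beta-1}R_n(\Gamma)<\infty$ if and only if*
$$\operatorname{tr}(\Gamma^{1-\beta}V^\beta):=\sum_i\gamma_i^{1-\beta}\|V^{\beta/2}e_i\|^2<\infty. \tag{9}$$
*In that case $R_n(\Gamma)\le2n^{-\beta}\operatorname{tr}(\Gamma^{1-\beta}V^\beta)$.*
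3. *Suppose that $V$ has an eigenbasis with eigenvalues $v_j\asymp j^{2a}$, $a>0$, and that $R_n(\mathcal G)=O(n^{-\beta})$. Then spectral cut-off in this basis attains the rate $n^{-2a\beta/(2a\beta+2a+1)}$ over $\mathcal G$.*

In the diagonal case above, (9) is the series in the extended source condition of Florens and Sokullu (2024, Assumption 2). Parts 1 and 2 give its general form and its converse. Part 3 bounds what can be gained by leaving the eigenbasis. The examples of Section 4 attain this bound.

### 3.1. The feasible estimator

The weighting that is optimal over a class $\Theta$ does not depend on $\varphi$. The weighting that is optimal at $\varphi$ does. Following Florens and Sokullu (2024), we call an estimator *two-step* if it has the form $C_A\hat r$, with $A$ computed from a first sample independent of $\hat r$.

**Theorem 3.** *Every two-step estimator has MISE at least $R_n(\varphi)$ at $\varphi$. Conversely, for each $\varepsilon>0$ there is a measurable rule $f\mapsto A(f)$ with the following property. For every first-step estimator $\tilde\varphi$ and every $\varphi$, the estimator $\hat\varphi=C_{A(\tilde\varphi)}\hat r$ satisfies*

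$$\big(\mathbb E\|\hat\varphi-\varphi\|^2\big)^{1/2}\le R_n(\varphi)^{1/2}+2\big(\mathbb E\|\tilde\varphi-\varphi\|^2\big)^{1/2}+\varepsilon.$$

The theorem does not say that the second step improves on the first. It describes what two-step weighting can reach. Let $M_1$ and $M_2$ be the minimax risks over $\Theta$ among all estimators based on the first sample and on both samples. The minimax risk of two-step weighting then lies between

$$\max\Big\{M_2,\ \sup_\Theta R_n(\varphi)\Big\}\qquad\text{and}\qquad 8M_1+2\sup_\Theta R_n(\varphi).$$

## 4. Exact rates

We now take $\mathcal E=L^2(0,1)$. We write $H^s$ for the Sobolev space of order $s$ and $\Theta_s$ for its unit ball. The space $H_0^a$ consists of the functions in $H^a$ whose derivatives of order less than $a$ vanish at both ends.

**Assumption 2.** *For an integer $a\ge1$, $H_0^a\subset\mathcal D\subset H^a$, and $v(h)\asymp\|h\|_{H^a}^2$ on $\mathcal D$.*

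Thus $a$ is the degree of ill-posedness, and $\mathcal D$ is the subspace of $H^a$ defined by finitely many boundary conditions. Let $m$ be the least integer such that a nonzero linear combination $\Lambda h$ of the values $h^{(j)}(0)$ and $h^{(j)}(1)$, $j\le m$, vanishes on $\mathcal D$. Then $m\le a-1$, unless $\mathcal D=H^a$. In that case we set $m=\infty$.

We also allow Sobolev penalties, as recommended for NPIV by Gagliardini and Scaillet (2012). For an integer $b\ge1$, let

$$\|Lu\|^2=\|u\|_b^2:=\|u\|^2+\|u^{(b)}\|^2,\qquad u\in H^b.$$

For $b=0$, let $L=I$. Let $R_{n,b}$ be defined like $R_n$, with this penalty in (2). The loss remains the squared $L^2$ norm.

**Theorem 4.** *Let Assumption 2 hold, let $b\ge0$ be an integer, and let $s>0$ satisfy $s\ge b$. With $\kappa_b$ as in (3) and $n^{-\infty}=0$,*

$$R_n^{\rm lin}(\Theta_s)\asymp n^{-\frac{2s}{2s+2a+1}},\qquad R_{n,b}(\Theta_s)\asymp n^{-\frac{2s}{2s+2a+1}}+n^{-\kappa_b}.$$

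*Moreover, $\liminf_nn^{\kappa_b}R_{n,b}(\varphi)>0$ at every fixed $\varphi$ such that*

- *$\varphi\in H^a$ and $\Lambda\varphi\ne0$, when $b=0$ and $m<\infty$;*
- *$\varphi\in H^{2b}$ and $\varphi^{(b)}(0)\ne0$, when $b\ge1$.*

The last statement holds for polynomials, so additional smoothness does not help. By conditioning on the first sample, it also applies to two-step weightings.

The order of the penalty matters in an unexpected way. Each penalty of order $b\ge1$ creates a barrier of its own, whatever the boundary conditions of the problem. For example, suppose that $\varphi$ is convolved with $e^{-x}\mathbf 1\{x>0\}$ and observed on $\mathbb R$ in white noise. Then $v(h)$ is the least squared $H^1(\mathbb R)$ norm of an extension of $h$, so $a=1$ and $m=\infty$. With the $L^2$ penalty, weighting attains the linear minimax rate for every $s$. With the $H^1$ penalty it cannot beat $n^{-3/5}$.

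For numerical differentiation, $\mathcal D=\{h\in H^1:h(1)=0\}$ and $v(h)=\|h'\|^2$, so $a=1$ and $m=0$. Here $v_j=(j-\frac12)^2\pi^2$, and the function $\varphi=1$ has $\langle\varphi,\phi_j\rangle^2=2/v_j$. Hence (6) has order $n^{-1/4}$, whereas

$$R_n(\varphi)\sim\sum_j\frac2{v_j+n}=\frac{\tanh\sqrt n}{\sqrt n}.$$

Together with Theorem 4, this gives the table in Section 1.

### 4.1. Nonparametric IV regression

Let $Y=\varphi(Z)+\epsilon$, with $\mathbb E(\epsilon|X)=0$ and $\mathbb V(\epsilon|X)=\sigma^2$. Florens and Sokullu (2024), following Darolles et al. (2011), represent this model by (1) with $K\varphi=\mathbb E[\mathbb E(\varphi(Z)|X)|Z]$ and $\Sigma=\sigma^2K$. In this representation $V=\sigma^2K^{-1}$.

Let $(X,Z)$ have density $\cosh(\min(x,z))\cosh(1-\max(x,z))/\sinh1$ on the unit square. This density is positive and has uniform marginals. It is the Neumann Green function of $h\mapsto h-h''$, so

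$$v(h)=\sigma^2\|h-h''\|^2,\qquad \mathcal D=\{h\in H^2:h'(0)=h'(1)=0\}.$$

Thus $a=2$ and $m=1$. For $\varphi(z)=z$, the nonzero squared cosine coefficients have order $j^{-4}$, and (6) has order $n^{-3/8}$. By Theorem 4, a weighting that does not use $\varphi$ attains $n^{-3/4}$ over $\Theta_s$ for $s\ge15/2$. With the $L^2$ penalty, no weighting has a better rate at this $\varphi$. With the $H^1$ penalty the best rate is $n^{-3/7}$.

### 4.2. Systems of equations

Florens and Sokullu (2024) suggest building a nonparametric three-stage least squares estimator on optimal weighting. Theorem 2 bounds the possible gain under the $L^2$ penalty.

Consider $p$ equations with a common operator $K_0$. Let $\Sigma$ have blocks $\Omega_{ll'}\Sigma_0$, where $\Omega$ is a correlation matrix, and let $\Gamma$ be block diagonal with blocks $\Gamma_l$. Write $R_n(\Gamma_l)$ for the risk of equation $l$ treated alone. Assumption 2 is not needed.

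**Proposition 2.** *For every correlation matrix $\Omega$,*

$$\frac1{2p}\sum_lR_n(\Gamma_l)\le R_n(\Gamma)\le\sum_lR_n(\Gamma_l).$$

*If all entries of $\Omega$ equal one, then $R_n^{\rm lin}(\Gamma)\le p\min_lR_n^{\rm lin}(\Gamma_l)$.*

With perfectly correlated noise, a linear estimator gives every equation the rate of the easiest one. A fixed weighting across equations cannot improve the total MISE by more than the factor $2p$.

## 5. Conclusion

We have solved the optimal weighting problem for the $L^2$ penalty over all weighting operators and characterized its polynomial rates. On an interval, under Assumption 2, we have found the exact rate for each standard Sobolev penalty. Leaving the eigenbasis can improve the rate, but weighting and penalization are different tools once the operators do not commute.

The operators $K$ and $\Sigma$ are known throughout, and Theorem 4 is one-dimensional. The lower bounds at a fixed $\varphi$ cover weightings that depend on $\varphi$ or on an independent sample. They do not cover weightings computed from $\hat r$ itself.

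## Appendix A: Proofs

### A.1. Proof of Proposition 1

We first establish two facts.

- (a) $v(K^*g)\le\langle\Sigma g,g\rangle$ for all $g$.
- (b) Given $h_1,\dots,h_p\in\mathcal D$, there are sequences $g_1,\dots,g_p$ along which $K^*g_i\to h_i$ and $\langle\Sigma g_i,g_j\rangle\to\langle V^{1/2}h_i,V^{1/2}h_j\rangle$.

By the polar decomposition, $\mathcal D$ is the range of $T^*$. If $h=T^*w$, then $\|h\|^2+v(h)=\|\Pi w\|^2$, where $\Pi$ projects on the closure of the range of $T$. Taking $w=G^{1/2}g$ gives (a).

For (b), write $h_i=T^*w_i$ with $\Pi w_i=w_i$, and choose $g_i$ with $G^{1/2}g_i\to w_i$. Then $K^*g_i\to h_i$, and $\langle\Sigma g_i,g_j\rangle\to\langle w_i,w_j\rangle-\langle h_i,h_j\rangle$. This is the required limit, by polarization. Since $v$ is lower semicontinuous, (a) and (b) give (4).

*Lower bounds.* For $B=CK$, (a) and (5) give

$$\operatorname{tr}(C\Sigma C^*)=\sum_j\langle\Sigma C^*u_j,C^*u_j\rangle\ge\sum_jv(B^*u_j)=\tau(B^*B).$$

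Also $C_AK=M(I+M)^{-1}$ with $M=K^*A^*AK\ge0$, so $0\le C_AK\le I$.

*Reduction to finite rank.* Let $P_k$ be finite-rank projections increasing to $I$. Replace $B$ by $P_kB$, and $S$ by $(SP_kS)^{1/2}$. This does not increase the variance term. The new operators are uniformly bounded and converge strongly to the old ones. The bias terms therefore converge for each $\Gamma$ and are equicontinuous in trace norm, so they converge uniformly on $\mathcal G$.

*Realization.* Let $B=\sum_{i\le p}u_i\otimes h_i$ have a finite variance term, with $(u_i)$ orthonormal. Then $h_i\in\mathcal D$. With $g_i$ from (b), the MISE of $C=\sum u_i\otimes g_i$ tends to $F(B,\Gamma)$, uniformly on $\mathcal G$.

Now let $S=\sum_{i\le p}s_iu_i\otimes u_i$, with $u_i\in\mathcal D$. By continuity we may assume $s_i<1$. Apply (b) to the $u_i$, and put

$$A^*A=\sum_i\frac{s_i}{1-s_i}\,g_i\otimes g_i.$$

Then $C_A=\sum c_i\otimes g_i$, where $c_i=\frac{s_i}{1-s_i}(I+M)^{-1}K^*g_i\to s_iu_i$. Hence $C_AK\to S$ in norm, and

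$$\operatorname{tr}(C_A\Sigma C_A^*)=\sum_{i,j}\langle c_i,c_j\rangle\langle\Sigma g_i,g_j\rangle\to\tau(S^2).\qquad\square$$

### A.2. Proof of Theorem 1

Write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. By (5),

$$F(B,\Gamma)=\operatorname{tr}\Gamma-2\operatorname{tr}(\Gamma B^*)+\|N^{1/2}B^*\|_{\rm HS}^2. \tag{A.1}$$

*Part 1.* Let $S_t=2\int_0^te^{-yN}\Gamma e^{-yN}dy$. Since $0\le\Gamma\le N$, these operators increase with $t$ and satisfy $0\le S_t\le I-e^{-2tN}$. They therefore converge strongly, and $0\le S_\Gamma\le I$.

Consider the Hilbert space of self-adjoint Hilbert–Schmidt operators. On it, $S\mapsto e^{-tN}Se^{-tN}$ is a strongly continuous self-adjoint contraction semigroup $e^{-t\mathbf N}$. The spectral theorem, applied to left and right multiplication by $N$, gives $\|\mathbf N^{1/2}S\|_{\rm HS}^2=2\|N^{1/2}S\|_{\rm HS}^2$. Let $\nu$ be the spectral measure of $\mathbf N$ at $\Gamma$. Then

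$$2\int\lambda^{-1}d\nu(\lambda)=\operatorname{tr}(\Gamma S_\Gamma)<\infty.$$

For self-adjoint $S$ of finite rank, the Cauchy–Schwarz inequality gives

$$2\operatorname{tr}(\Gamma S)\le\tfrac12\|\mathbf N^{1/2}S\|_{\rm HS}^2+2\int\lambda^{-1}d\nu.$$

By (A.1) and Proposition 1, $R_n(\Gamma)\ge\operatorname{tr}[\Gamma(I-S_\Gamma)]$.

On the other hand, $S_t=2\mathbf N^{-1}(1-e^{-t\mathbf N})\Gamma$, so

$$F(S_t,\Gamma)=\operatorname{tr}\Gamma-2\int\frac{1-e^{-2t\lambda}}\lambda\,d\nu\ \longrightarrow\ \operatorname{tr}[\Gamma(I-S_\Gamma)].$$

By (5) and Fatou's lemma, $F(S_\Gamma,\Gamma)$ is at most this limit.

*Part 2.* If $S=\sum s_ju_j\otimes u_j$, then

$$F(S,\Gamma)=\sum_j\big\{(1-s_j)^2\langle\Gamma u_j,u_j\rangle+s_j^2v(u_j)/n\big\}.$$

Minimize over each $s_j\in[0,1]$, and note that every self-adjoint operator of finite rank has this form.

*Part 3.* We use the theorem of Fan (1953). Let a real function on a product of convex sets be convex in the first variable, and concave and continuous in the second, which ranges over a compact set. Then its inf-max equals its max-inf. This applies to $F$ on $\{0\le S\le I:\tau(S^2)<\infty\}\times\mathcal G$.

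*Part 4.* Suppose that the risks are equal. Then $S=S_\Gamma$ minimizes (A.1) over all bounded $B$. Differentiating along $B^*=S+t\,x\otimes y$, with $x\in\mathcal D$, gives

$$\langle N^{1/2}Sy,N^{1/2}x\rangle=\langle\Gamma y,x\rangle.$$

Thus $S$ maps $\mathcal E$ into the domain of $N$, and $NS=\Gamma$. For $z$ in this domain, taking adjoints gives $\Gamma z=SNz$. Hence $\Gamma z$ is in the domain, and $N\Gamma z=NSNz=\Gamma Nz$. Since $V=n(N-\Gamma)$, we get $\Gamma V\subset V\Gamma$.

Conversely, suppose that $\Gamma$ commutes with $V$. The eigenspaces of its positive eigenvalues are finite-dimensional and invariant under $(I+V)^{-1}$. We may therefore take $Ve_i=v_ie_i$. With $b_i=\langle Be_i,e_i\rangle$,

$$F(B,\Gamma)\ge\sum_i\{\gamma_i(1-b_i)^2+v_ib_i^2/n\}.$$

The minimum of the right side equals $F(S,\Gamma)$ for $S=\sum_i\gamma_i(\gamma_i+v_i/n)^{-1}e_i\otimes e_i$. $\square$

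### A.3. Proof of Theorem 2

*Part 1.* For self-adjoint $X$, the expression in braces in (7) is $F(X,\Gamma)$. This gives the lower bound.

For the upper bound, let $X$ be bounded and $Y=I-X$. We construct $S$ such that

$$0\le S\le I,\qquad S\le2XX^*,\qquad I-S\le2Y^*Y. \tag{A.2}$$

Define $J_1,J_2:\mathcal E\to\mathcal E\oplus\mathcal E$ by $J_1z=(Xz,Yz)$ and $J_2z=(Y^*z,-X^*z)$. Since $X+Y=I$, we have $J_i^*J_i\ge I/2$. The ranges are thus closed, and their projections satisfy

$$\Pi_i=J_i(J_i^*J_i)^{-1}J_i^*\le2J_iJ_i^*.$$

The ranges are orthogonal, because $J_2^*J_1=YX-XY=0$. If $(x,y)$ is orthogonal to the range of $J_2$, then $Yx=Xy$, and so $(x,y)=J_1(x+y)$. Hence $\Pi_1+\Pi_2=I$. The upper left block $S$ of $\Pi_1$ therefore satisfies (A.2).

It follows that $S^2\le2XX^*$ and $(I-S)^2\le2Y^*Y$. Consequently, for every $\Gamma$,

$$F(S,\Gamma)\le2\operatorname{tr}(Y\Gamma Y^*)+2\tau(XX^*)/n.$$

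*Part 2.* By (5), the expression in braces in (7) is at least

$$\sum_i\{\gamma_i\|e_i-Xe_i\|^2+v(Xe_i)/n\}.$$

The $i$th term is minimized by $Xe_i=h_i:=n\gamma_i(V+n\gamma_i)^{-1}e_i$, and its minimum is the $i$th term of $H_n(\Gamma)$. The operators $X=\sum_{i\le p}h_i\otimes e_i$ approach this bound as $p\to\infty$. Thus (7) equals $H_n(\Gamma)$.

*Part 3.* Take $X=\sum_ih_i\otimes e_i$, and let $S$ project on the span of the $h_i$. Then $\|(I-S)e_i\|\le\|e_i-h_i\|$. Since $h_i\to e_i$, the Gram matrix of the $h_i$ tends to the identity, so $S\le(1+o(1))XX^*$. Hence $F(S,\Gamma)\le(1+o(1))H_n(\Gamma)$. Formula (8) is the case of rank one. $\square$

### A.4. Proof of Corollary 1

Define a measure on $[0,\infty)$ by $\mu(E)=\sum_i\gamma_i\|\mathbf 1\{V/\gamma_i\in E\}e_i\|^2$. Its mass is $\operatorname{tr}\Gamma$, which is bounded on $\mathcal G$, and $H_n=\int t(t+n)^{-1}d\mu(t)$. Therefore

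$$\tfrac12\mu(n,\infty)\le H_n\le\frac1n\int_0^n\mu(t,\infty)\,dt.$$

With Theorems 1 and 2, this proves part 1.

The function $x\mapsto H_x$ is bounded and nonincreasing, and

$$\int_0^\infty x^{\beta-1}H_x\,dx=\frac\pi{\sin\pi\beta}\int t^\beta d\mu=\frac\pi{\sin\pi\beta}\operatorname{tr}(\Gamma^{1-\beta}V^\beta).$$

Together with $t/(t+n)\le(t/n)^\beta$, this proves part 2.

The $\gamma_i$ are bounded on $\mathcal G$, so part 1 gives $\operatorname{tr}(\Gamma\mathbf 1\{V>t\})=O(t^{-\beta})$ uniformly. Projection on the first $k$ eigenvectors then has risk $O(k^{-2a\beta}+k^{2a+1}/n)$. Optimizing $k$ proves part 3. $\square$

### A.5. Proof of Theorem 3

The lower bound follows by conditioning on the first sample.

Let $q_A(f)$ be the root MISE of $C_A\hat r$ at $f$. Its variance term does not depend on $f$, and $\|I-C_AK\|\le1$. Hence $q_A$ is 1-Lipschitz when it is finite, and so is $q=\inf_Aq_A=R_n^{1/2}$.

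Take a dense sequence $(f_j)$ and weightings with $q_{A_j}(f_j)\le q(f_j)+\varepsilon/3$. Let $A(f)=A_j$ for the first $j$ with $\|f-f_j\|<\varepsilon/3$. Then $q_{A(f)}(f)\le q(f)+\varepsilon$, and so

$$q_{A(\tilde\varphi)}(\varphi)\le q(\varphi)+2\|\tilde\varphi-\varphi\|+\varepsilon.$$

Independence and Minkowski's inequality complete the proof. $\square$

### A.6. Proof of Theorem 4

Implicit constants do not depend on $n$ or on the weighting. Put $k=n^{1/(2s+2a+1)}$, so that $k^{2a+1}/n=k^{-2s}$. Fix an integer $r\ge s$.

**Step 0: Standard tools.** For integers $0\le j<p$ and for $0<\delta\le1$, the Sobolev inequality on intervals of length $\delta$ gives

$$\|u^{(j)}\|_\infty\lesssim\delta^{-j-1/2}\|u\|+\delta^{p-j-1/2}\|u^{(p)}\|. \tag{A.3}$$

Extend functions from $(0,1)$ to a larger circle by an operator that is bounded on $L^2$ and on $H^s$. Let $\Delta_lu$, $l\ge0$, be the restriction to $(0,1)$ of the $l$th dyadic Fourier block of the extension. Then $\Delta_l$ has rank $O(2^l)$, and

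$$\|\Delta_lu\|_{H^j}\lesssim2^{lj}\|u\|,\qquad\|\Delta_lu\|_{C^j}\lesssim2^{l(j+1/2)}\|u\|. \tag{A.4}$$

For $u\in\Theta_s$, the factor $\|u\|$ may be replaced by $2^{-ls}$. For $\varphi\in\Theta_s$, the function $f=\sum_{2^l\le k}\Delta_l\varphi$ satisfies

$$\|\varphi-f\|_{H^j}\lesssim k^{j-s}\quad(j\le s),\qquad\|f\|_{H^j}\lesssim k^{j-s}\quad(j\ge s). \tag{A.5}$$

For an interval $J$ with midpoint $x_J$, and for $0\le p<r$, put $\pi_{J,p}(x)=|J|^{-1/2}((x-x_J)/|J|)^p$. Rescaling fixed functions, choose smooth $\psi_{J,p}$ supported in the middle third of $J$, with

$$\langle\psi_{J,p},\pi_{J,p'}\rangle=\mathbf 1\{p=p'\},\qquad\|\psi_{J,p}^{(j)}\|\lesssim|J|^{-j}.$$

**Step 1: The linear rate.** Divide $[0,1]$ into $\lceil k\rceil$ equal cells. On a cell $J$, let $Bu=\sum_p\langle u,\psi_{J,p}\rangle\pi_{J,p}$. This operator is bounded on $L^2$ and reproduces polynomials of degree less than $r$ on each cell. By (A.5),

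$$\|\varphi-B\varphi\|\lesssim\|\varphi-f\|+k^{-r}\|f\|_{H^r}\lesssim k^{-s}.$$

The adjoint has rank $O(k)$ and maps $L^2$ into $H_0^a$ with norm $O(k^a)$. Thus $\tau(B^*B)\lesssim k^{2a+1}$, which gives the upper bound.

For the lower bound, let $g_J$ be the $a$th derivative of a fixed bump function, rescaled to $J$ and normalized in $L^2$. Then $\|g_J\|_{H^s}\lesssim k^s$. Integration by parts gives $\sum_J\langle g_J,h\rangle^2\lesssim k^{-2a}v(h)$.

Let $B$ be any bounded operator. If $\|Bg_J\|\le1/2$ for some $J$, the squared bias at a multiple of $g_J$ in $\Theta_s$ is $\gtrsim k^{-2s}$. Otherwise,

$$k/4\le\sum_J\|Bg_J\|^2=\sum_j\sum_J\langle g_J,B^*u_j\rangle^2\lesssim k^{-2a}\tau(B^*B).$$

In both cases the risk is $\gtrsim k^{-2s}$. Since the estimators (2) are linear, this bound also holds for $R_{n,b}(\Theta_s)$.

**Step 2: Lower bound for $b=0$ and $m<\infty$.** Let $\varphi\in H^a$ and $\Lambda\varphi\ne0$. For $h\in\mathcal D$, apply (A.3) with $p=a$ and $\delta=n^{-1/(2a)}$:

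$$|\Lambda\varphi|=|\Lambda(\varphi-h)|\lesssim n^{\kappa_0/2}\big\{\|\varphi-h\|+n^{-1/2}v(h)^{1/2}+n^{-1/2}\|\varphi\|_{H^a}\big\}.$$

The last term contributes $o(1)$, because $\kappa_0<1$. By (8), $R_n(\varphi)\gtrsim n^{-\kappa_0}$. The ball $\Theta_s$ contains a polynomial with $\Lambda\varphi\ne0$.

**Step 3: Upper bound for $b=0$.** We use (7). If $m=\infty$, take $X=\sum_{2^l\le k}\Delta_l$. By (A.4) and (A.5), both terms in (7) are $O(k^{-2s})$.

Let $m<\infty$. By the minimality of $m$, the boundary derivatives of order less than $m$ can be prescribed freely in $\mathcal D$. Choose a linear map $g\mapsto\bar g\in\mathcal D$ that depends only on these derivatives of $g$ and reproduces them. If $m=0$, take $\bar g=0$. Let $\eta_j$ be smooth, supported in $[0,1)$ and equal to $t^j/j!$ near zero. Define

$$\Xi_\delta g(x)=\sum_{j=m}^{a-1}\Big\{(g-\bar g)^{(j)}(0)\,\delta^j\eta_j\Big(\frac x\delta\Big)+(g-\bar g)^{(j)}(1)\,(-\delta)^j\eta_j\Big(\frac{1-x}\delta\Big)\Big\}.$$

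Then $g-\Xi_\delta g-\bar g\in H_0^a$, so $g-\Xi_\delta g\in\mathcal D$.

Suppose that $2^l\delta\le1$. The operator $\Xi_\delta\Delta_l$ has rank at most $2a$. By (A.4), its norm is $O((2^l\delta)^{m+1/2})$ as a map into $L^2$, and $O(\delta^{-a}(2^l\delta)^{m+1/2})$ as a map into $H^a$. On $\Theta_s$ there is an additional factor $2^{-ls}$.

Put $\delta_l=(2^{2ls}/n)^{1/(2a)}$. For $2^l\le k$ we have $2^l\delta_l\le k^{-1/(2a)}\le1$. Let

$$X=\sum_{2^l\le k}(I-\Xi_{\delta_l})\Delta_l,\qquad t_l=2^{-ls}(2^l\delta_l)^{m+1/2}.$$

By (5) and Assumption 2, $\tau(XX^*)^{1/2}$ is comparable to the Hilbert–Schmidt norm of $X:L^2\to H^a$. Since $n^{-1/2}\delta_l^{-a}=2^{-ls}$,

$$\sup_{\Theta_s}\|\varphi-X\varphi\|+\{\tau(XX^*)/n\}^{1/2}\lesssim k^{-s}+\sum_{2^l\le k}t_l.$$

The sequence $(t_l)$ is geometric, with a ratio that does not depend on $n$. If the ratio is less than one, the sum is $O(t_0)=O(n^{-\kappa_0/2})$. Otherwise it is at most $O(\log k)$ times the last term, which is $O(k^{-s-\kappa_0/2})$. Theorem 2 gives the result.

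**Step 4: Lower bound for $b\ge1$.** Fix $\varphi\in H^{2b}$ with $\varphi^{(b)}(0)\ne0$, and put $\delta=n^{-1/(2a+2b+1)}$. Consider any weighting with finite MISE at $\varphi$, and write this MISE as $\theta^2\delta^{2b+1}$. We show that $\theta\gtrsim1$.

Write the estimator as $C\hat r$ and put $B=CK$. On $H^b$ we have $B=M(I+M)^{-1}$, where $\langle Mu,w\rangle_b=\langle AKu,AKw\rangle$. So $B$ is self-adjoint for $\langle\cdot,\cdot\rangle_b$, with $0\le B\le I$.

Choose a smooth $\eta$, supported in $[0,1)$ and equal to $t^{b-1}/(b-1)!$ near zero, with $\int_0^1t^j\eta=0$ for $j<a$. Put $g(x)=\delta^b\eta(x/\delta)$. For $h\in\mathcal D$ and $u\in H^b$,

$$\begin{aligned}
\langle\varphi,g\rangle_b&=-\delta\varphi^{(b)}(0)+o(\delta),\\
|\langle g,h\rangle|&\lesssim\delta^{a+b+1/2}v(h)^{1/2},\\
|\langle u,g\rangle_b|&\lesssim\delta^{1/2-b}\|u\|,\\
|\langle\varphi,u\rangle_b|&\lesssim\delta^{1/2-b}\|u\|+\delta^{1/2}\|u\|_b.
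\end{aligned}$$

The first line uses $\int\eta^{(b)}=-1$. The second follows from $a$ integrations by parts and the vanishing moments. For the third, $g^{(b)}$ vanishes near both ends, so $\langle u,g\rangle_b=\langle u,g+(-1)^bg^{(2b)}\rangle$. For the fourth, move $b$ derivatives onto $\varphi$ and apply (A.3) to the boundary terms.

By Proposition 1, $\tau(B^*B)\le n\theta^2\delta^{2b+1}=\theta^2\delta^{-2a}$. The second and third lines then give

$$\|Bg\|^2=\sum_j\langle g,B^*u_j\rangle^2\lesssim\theta^2\delta^{2b+1},\qquad\|Bg\|_b^2\le\langle Bg,g\rangle_b\lesssim\theta\delta.$$

Also $\|\varphi-B\varphi\|\le\theta\delta^{b+1/2}$. By self-adjointness, for large $n$,

$$\delta\lesssim|\langle\varphi,g\rangle_b|\le|\langle\varphi-B\varphi,g\rangle_b|+|\langle\varphi,Bg\rangle_b|\lesssim(\theta+\theta^{1/2})\,\delta.$$

Thus $\theta\gtrsim1$, and $\delta^{2b+1}=n^{-\kappa_b}$. The ball $\Theta_s$ contains a nonzero multiple of $x^b$.

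**Step 5: Upper bound for $b\ge1$.** Keep the same $\delta$. Since $s\ge b$, we have $\delta\le1/k$. We use minimum-norm interpolation of local moments on a graded mesh. The weighted estimate in (ii) follows a localization technique from finite elements; see for instance Målqvist and Peterseim (2014).

*(i) The moments.* Let $\omega(x)=\min\{\delta+x,\ \delta+1-x,\ 1/k\}$ and $0<\varepsilon\le1/2$. Divide $[0,1]$ into cells $J$ with $\int_Jdx/\omega\in[\varepsilon/2,\varepsilon]$. Since $|\omega'|\le1$, $\log\omega$ varies by at most $\varepsilon$ on each cell. Hence $|J|\asymp\varepsilon\omega_J$, where $\omega_J=\omega(x_J)$. Let $J^*$ be the union of $J$ and its neighbours. In (i) and (ii), constants do not depend on $\varepsilon$.

Take a smooth nonnegative partition of unity $(\tilde\chi_J)$. We require that $\tilde\chi_J$ be supported in $J^*$, equal one on the middle third of $J$, and have $j$th derivative $O(|J|^{-j})$. Let $\chi$ be a cut-off on the scale of the end cells that vanishes near $0$ and $1$ and equals one outside their outer thirds. Put

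$$\chi_J=\chi\tilde\chi_J,\qquad h_{J,p}=\chi_J\pi_{J,p}\in H_0^a.$$

Write $\mu=(J,p)$. The families $(h_\mu)$ and $(\psi_\mu)$ are biorthogonal, so $Q=\sum_\mu\psi_\mu\otimes h_\mu$ is idempotent. Let $\mathcal N=\{u\in H^b:Qu=0\}$, and let $P$ be the projection on $\mathcal N$ that is orthogonal for $\langle\cdot,\cdot\rangle_b$.

For $u\in\mathcal N$ and $j\le b$,

$$\|u^{(j)}\|_{L^2(J^*)}\lesssim|J|^{b-j}\|u^{(b)}\|_{L^2(J^*)}. \tag{A.6}$$

Indeed, let $q$ be the Taylor polynomial of $u$ of degree $b-1$ at $x_J$. The bound holds for $u-q$. Since $\int\chi_Jqu=0$, we have $\int\chi_Jq^2=\int\chi_Jq(q-u)$. Equivalence of norms on polynomials then gives the bound for $q$.

*(ii) A weighted estimate.* Let $\mathcal W=\{w\in\mathcal N:\|\omega^{-b}w^{(b)}\|\le1\}$. We claim that, for small $\varepsilon$,

$$\|Pz\|\lesssim\sup_{w\in\mathcal W}\langle z,w\rangle_b\qquad(z\in H^b). \tag{A.7}$$

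Put $u=Pz$, $\rho=\sum_J\omega_J^{2b}\tilde\chi_J$ and $w=(I-Q)(\rho u)\in\mathcal N$. Since $Qu=0$,

$$w-\omega_J^{2b}u=(I-Q)\big[(\rho-\omega_J^{2b})u\big].$$

On $J^*$, the $j$th derivative of $\rho-\omega_J^{2b}$ is $O(\varepsilon\omega_J^{2b}|J|^{-j})$. Moreover, $\|(Qy)^{(j)}\|_{L^2(J)}\lesssim|J|^{-j}\|y\|_{L^2(J^*)}$ for every $y$. Leibniz's rule and (A.6) give

$$\|(w-\omega_J^{2b}u)^{(j)}\|_{L^2(J)}\lesssim\varepsilon\,\omega_J^{2b}\|u^{(b)}\|_{L^2(J^*)},\qquad j\in\{0,b\}.$$

Let $d^2=\sum_J\omega_J^{2b}\|u^{(b)}\|_{L^2(J)}^2$. Summing over cells,

$$\langle z,w\rangle_b=\langle u,w\rangle_b\ge(1-O(\varepsilon))d^2,\qquad\|\omega^{-b}w^{(b)}\|\lesssim d,\qquad\|u\|\lesssim d.$$

This proves (A.7). We now fix $\varepsilon$.

*(iii) The estimator.* Apply fact (b) of Appendix A.1 to the $h_\mu$, and take $A^*A=t\sum_\mu g_\mu\otimes g_\mu$. The solution of (2) is $\sum_\mu c_\mu\langle g_\mu,\hat r\rangle$, where the $c_\mu$ depend continuously on the vectors $K^*g_\nu$.

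Let $K^*g_\nu\to h_\nu$, and then let $t\to\infty$. Then $c_\mu$ tends to the solution of $\langle h_\nu,c\rangle=\mathbf 1\{\nu=\mu\}$ with least $\|\cdot\|_b$ norm, which is $(I-P)\psi_\mu$. As in Appendix A.1, the MISE tends to $F(B,\varphi\otimes\varphi)$ uniformly on $\Theta_s$, where $B=(I-P)Q$. On $H^b$ we have $B=I-P$, because $u-Qu\in\mathcal N$.

*(iv) The variance.* By (A.6) and (A.7), $\|(I-P)\psi_\mu\|\lesssim1$. The supports of the $h_\mu$ have bounded overlap, so $v(\sum t_\mu h_\mu)\lesssim\sum t_\mu^2|J|^{-2a}$. By (5),

$$\frac{\tau(B^*B)}n\lesssim\frac1n\sum_J|J|^{-2a}\lesssim\frac1n\int_0^1\omega^{-2a-1}\lesssim\frac{\delta^{-2a}+k^{2a+1}}n=\delta^{2b+1}+k^{-2s}.$$

*(v) The bias.* It equals $\|P\varphi\|$, which we bound by (A.7). Let $w\in\mathcal W$. By (A.6), $\|w\|_b\lesssim k^{-b}$ and $\|w\|\lesssim k^{-2b}$. On the two end cells, the local Sobolev inequality also gives $|w^{(j)}|\lesssim\delta^{2b-j-1/2}$ for $j<b$.

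With $f$ from (A.5), $|\langle\varphi-f,w\rangle_b|\lesssim k^{-s}$. Put $\tilde f=f+(-1)^bf^{(2b)}$. Integration by parts gives

$$\langle f,w\rangle_b=\sum_J\int\chi_J\tilde fw+\int(1-\chi)\tilde fw+\sum_{i=0}^{b-1}(-1)^i\big[f^{(b+i)}w^{(b-1-i)}\big]_0^1.$$

In each term of the first sum we may subtract from $\tilde f$ a polynomial of degree less than $r$, since $w\in\mathcal N$. This sum is therefore $O(k^{-r}\|\tilde f\|_{H^r}\|w\|)=O(k^{-s})$.

By (A.4) and $k\delta\le1$, the other terms are bounded by a constant times

$$\sum_{i=0}^b\|f\|_{C^{b+i}}\,\delta^{b+i+1/2}\lesssim\delta^{b+1/2}\sum_{2^l\le k}2^{l(b+1/2-s)}.$$

If $s>b+1/2$, this is $O(\delta^{b+1/2})$. If $s<b+1/2$, it is $O(k^{-s})$. If $s=b+1/2$, it is again $O(k^{-s})$, because $k\delta$ is then a negative power of $n$ and absorbs the logarithm.

The squared bias is thus $O(k^{-2s}+\delta^{2b+1})$, which completes the proof. $\square$

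### A.7. Proof of Proposition 2

Block diagonal weightings give the upper bound.

Let $\Omega$ have eigenvalues $\omega_q\in[0,p]$ and orthonormal eigenvectors $(o_{lq})_l$, so that $\sum_qo_{lq}^2\omega_q=1$. After rotating the equations, (4) shows that $V$ is the direct sum of the operators $\omega_qV_0$, where $V_0$ belongs to $(K_0,\Sigma_0)$. The function $f(x)=x/(x+n\gamma)$ satisfies $f(\omega x)\ge(\omega/p)f(x)$ for $0\le\omega\le p$. Choosing the eigenvectors of $\Gamma$ within the blocks, we get $H_n(\Gamma)\ge p^{-1}\sum_lH_n(\Gamma_l)$. Theorem 2 gives the lower bound.

If all entries of $\Omega$ equal one, then $v(h)=v_0(\sum_lh_l)$, where $v_0$ is the form of $V_0$. Given a bounded $B_1$, put $(Bu)_l=u_l-(I-B_1)u_1$. The components of $B^*h$ sum to $B_1^*\sum_lh_l$, so $F(B,\Gamma)=pF(B_1,\Gamma_1)$. Any equation may play the role of the first, and Proposition 1 completes the proof. $\square$
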